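\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cure}{\mathcal{E}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\htau}{\hat{\tau}_{\mathrm{adj}}}
\newcommand{\taue}{\hat{\tau}_{e}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Necessary and sufficient conditions for regression adjustment without bias correction in completely randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard way to use covariates in a randomized experiment is to fit least squares in each arm. Existing randomization theory justifies this estimator only when the number of covariates $p$ is far below the sample size $n$, and reaches larger $p$ by correcting or replacing it. We determine when no correction is needed. For fixed covariates, a computable condition on the within-arm leverage scores is sufficient, and under incoherence necessary, for the uncorrected estimator to match its oracle for all potential outcomes. For independent covariates, the exact requirement is that $p$ times the truncated kurtosis be $o(n)$. For dependent symmetric covariates, it is a thin-shell condition. In particular, independent covariates with four moments and all log-concave covariates allow every $p=o(n)$. We also show how to repair a failure by adding at most two covariates. For Student covariates with $\alpha<2$ degrees of freedom, the root-$n$ rate is lost exactly at $p\asymp n^{\alpha/2}$, even under a linear model.
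\end{abstract}

\section{Introduction}

\subsection{Randomized experiments and the randomization model}

An experiment has $n$ units. Unit $i$ has potential outcomes $Y_i(1),Y_i(0)$ and covariates $x_i\in\mathbb{R}^p$, which form the rows of $X$. The target is $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$. The treatment group $\T_1$ is a uniformly random set of $n_1$ units, and the other $n_0$ units form $\T_0$. We observe $Y_i(t)$ for $i\in\T_t$. As in Neyman (1923), inference rests on the assignment, and the potential outcomes are arbitrary numbers.

Write $\pi_t=n_t/n$, let $\one$ be a vector of ones, and let $\|\cdot\|$ be the Euclidean or operator norm. For a vector $v$ and a set $S$, let $v_S$ be the corresponding subvector. The positive constants $c,C$ depend only on the constants in the assumptions.

\subsection{Regression adjustment with and without bias correction}

In response to Freedman (2008), Lin (2013) proposed to fit ordinary least squares (OLS) separately in the two arms. For fixed $p$, his estimator $\htau$ is asymptotically equivalent to an oracle that knows the population regression coefficients.

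Lei and Ding (2021) began the study of this estimator for diverging $p$. In the most favorable case they proved its validity for $p=o(n^{1/2})$. If the leverage scores are nearly equal, they reached $p=o\{n^{2/3}/(\log n)^{1/3}\}$, and they verified this for independent covariates with twelve moments. They also proposed a bias correction. Later work has reached larger $p$ by further changes to the estimator; see Section \ref{sec:comparison}.

Practitioners, however, mostly use the uncorrected estimator. Its true range of validity has remained unknown. The simulations of Lei and Ding suggest that this range depends on the tails of the covariates in a way that the available theory does not describe.

\subsection{Our contributions}

We call $\htau$ \emph{oracle equivalent} if it agrees with the oracle to first order, uniformly over all potential outcomes.

For fixed covariates, we give a criterion that needs no outcome data. In each arm, regress $1/(1-\text{leverage})$ on the covariates. Under regularity conditions weaker than those of Lei and Ding, $\htau$ is oracle equivalent if and only if the residual sums of squares of these two regressions vanish. The criterion also identifies the covariates whose addition removes the bias.

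We then evaluate the criterion for randomly generated covariates, still allowing the outcomes to depend on $X$ in any way. For independent standardized entries distributed as $\xi$, with more than two moments, the necessary and sufficient condition is
\[
p\,\E\min(\xi^4,n^2)=o(n).
\]
With four moments this is $p=o(n)$, and $\htau$ remains root-$n$ consistent when $p$ is any fixed fraction, below one, of the smaller arm. For dependent covariates, what matters is the variance of $\|x_i\|^2$.

Finally, we treat covariates of infinite variance, for which the maximum leverage does not vanish. For independent $t(\alpha)$ covariates, the ranges of $p$ are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\alpha<2$ & $2<\alpha<4$ & $\alpha=4$ & $\alpha>4$\\
\hline
all potential outcomes & none & $o(n^{\alpha/2-1})$ & $o(n/\log n)$ & $o(n)$\\
linear model, independent errors & $o(n^{\alpha/2})$ & $o(n)$ & $o(n)$ & $o(n)$\\
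\hline
\end{tabular}
\end{center}

\section{Regression Adjustment}

\subsection{Point and variance estimators}

Let $P$ be the orthogonal projection onto the column space of $(\one,X)$. Define
\[
\kappa=\max_iP_{ii},\qquad e(t)=(I-P)Y(t),\qquad \cure=n^{-1}\max_t\|e(t)\|^2 .
\]
All hat matrices here include the intercept, so $\kappa\ge1/n$.

Fit OLS in arm $t$, and let $\hat\mu_t$ be the average of the resulting predictions over all $n$ units. If the fit is not unique, use the one whose $n$ predictions have the smallest norm. Lin's estimator is $\htau=\hat\mu_1-\hat\mu_0$. It depends on $X$ only through $P$. The error of the oracle and its scaled variance are
\[
\taue=\frac1{n_1}\sum_{i\in\T_1}e_i(1)-\frac1{n_0}\sum_{i\in\T_0}e_i(0),\qquad
\sigma_n^2=\frac{\|e(1)\|^2}{n_1}+\frac{\|e(0)\|^2}{n_0}-\frac{\|e(1)-e(0)\|^2}{n}.
\]
With the expectation taken over the assignment and $0/0=0$, put
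\[
d_n(X)=\sup_{Y(1),Y(0)}\E\min\left\{1,\frac{|\htau-\tau-\taue|}{(\cure/n)^{1/2}}\right\}.
\]
\emph{Oracle equivalence} means $d_n(X)\to0$. When $X$ is random, it means $d_n(X)\to0$ in probability.

Let $\hat e_t$ be the vector of OLS residuals in arm $t$. The usual variance estimator is
\[
\hat\sigma^2=\sum_{t=0,1}\frac{n\|\hat e_t\|^2}{n_t(n_t-1)} .
\]

\subsection{Within-arm leverage scores}

Let $H_t$ be the hat matrix of the regression in arm $t$. Define
\[
\phi_t=\{1/(1-H_{t,ii})\}_{i\in\T_t},\qquad \hat\Lambda_t=\|(I-H_t)\phi_t\|,
\]
with $\hat\Lambda_t=\infty$ if some leverage equals one. The norm is not divided by the sample size. The population counterparts, which depend only on $X$ and $n_t$, are
\[
z_t=\left\{\frac1{1-\E(H_{t,ii}\mid i\in\T_t)}\right\}_{i=1}^n,\qquad \Lambda_t=\|(I-P)z_t\| .
\]

\section{Main Results}

\subsection{Regularity conditions}

The first assumption is in force throughout.

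\begin{assumption}\label{A1}
$\pi_1$ and $\pi_0$ are bounded away from zero.
\end{assumption}

For a set $A$ of units, let $\lambda(A)$ be the minimum of $\|f_A\|^2$ over unit vectors $f$ in the column space of $(\one,X)$. The second assumption says that neither arm is nearly singular.

\begin{assumption}\label{A2}
$\kappa=o(1)$, and $1/\lambda(\T_t)=O_\P(1)$ for $t=0,1$.
\end{assumption}

The third is an incoherence condition. Our sufficient condition does not use it.

\begin{assumption}\label{A3}
$\displaystyle \iota_t=\E\sum_{i,j\in\T_t,\ i\ne j}\frac{H_{t,ij}^4}{(1-H_{t,jj})^2}=o(1)$ for $t=0,1$.
\end{assumption}

\begin{proposition}\label{prop:conditions}
(i) Oracle equivalence implies $\kappa=o(1)$. (ii) If $\kappa\log(p+1)=o(1)$, then Assumption \ref{A2} holds. If also $\kappa^2p=o(1)$, then Assumption \ref{A3} holds.
\end{proposition}

Thus both assumptions follow from the conditions of the central limit theorems of Lei and Ding (2021). They are much weaker. For random covariates whose linear combinations have bounded kurtosis, they hold as soon as $\kappa=o_\P(1)$; see the proof of Theorem \ref{thm:shell}.

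The last assumption is needed only for confidence intervals. It follows from Assumptions 3 and 4 of Lei and Ding.

\begin{assumption}\label{A4}
$\sigma_n^2\ge c\,\cure>0$ and $\max_{i,t}e_i^2(t)=o(n\cure)$.
\end{assumption}

\subsection{An expansion and a necessary and sufficient condition}

The following finite-sample expansion is our main tool. For $L\ge2$, let $\G_L$ be the event that $\lambda(\T_t\setminus\{i\})\ge2/L$ for $t=0,1$ and all $i\in\T_t$.

\begin{theorem}\label{thm:expansion}
For all covariates and potential outcomes, on $\G_L$,
\[
\htau-\tau=\taue-\frac1n\left(\frac{n_0}{n_1}\phi_1\tran\hat e_1-\frac{n_1}{n_0}\phi_0\tran\hat e_0\right)+\mathcal R,
\qquad \E(\mathcal R^2;\G_L)\le CL^3\kappa\,\cure/n .
\]
\end{theorem}

The remainder has no separate dependence on $p$. Since $|\phi_t\tran\hat e_t|\le\hat\Lambda_t\|e(t)\|$, the statistics $\hat\Lambda_t$ bound the middle term for all outcomes at once. The next theorem shows that fixed outcomes can attain the order of this bound.

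\begin{theorem}\label{thm:iff}
Under Assumption \ref{A2}, $\htau$ is oracle equivalent if $\hat\Lambda_1+\hat\Lambda_0=o_\P(1)$. Under Assumptions \ref{A2} and \ref{A3}, the following are equivalent:
\[
\text{(a) $\htau$ is oracle equivalent;}\qquad
\text{(b) }\hat\Lambda_1+\hat\Lambda_0=o_\P(1);\qquad
\text{(c) }\Lambda_1+\Lambda_0=o(1).
\]
\end{theorem}

By (c), the obstruction is a pair of omitted covariates. They coincide when $n_1=n_0$, and they can be computed before the experiment by simulating assignments.

\begin{theorem}\label{thm:repair}
Let $X$ satisfy Assumptions \ref{A2} and \ref{A3}. If the maximum leverage of $(\one,X,z_1,z_0)$ is $o(1)$, then Lin's estimator with covariates $(X,z_1,z_0)$ is oracle equivalent. Its oracle variance is at most $\sigma_n^2$.
\end{theorem}

\subsection{Asymptotic normality and variance estimation}

\begin{corollary}\label{cor:clt}
Suppose that $\htau$ is oracle equivalent and Assumptions \ref{A2} and \ref{A4} hold. Then $n^{1/2}(\htau-\tau)/\sigma_n\rightsquigarrow N(0,1)$ and $\hat\sigma^2/\sigma_n^2\ge1-o_\P(1)$.
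\end{corollary}

The usual Wald intervals are therefore asymptotically conservative.

\subsection{The number of covariates that need no correction}

Now let the rows of $X$ be independent copies of a vector $x$, independent of the assignment. By affine invariance we take $\E x=0$ and $\E xx\tran=I$. The supremum in $d_n(X)$ is taken after $X$ is drawn, so there is still no outcome model. Define
\[
V_n=\E\min\{(\|x\|^2-p)^2,\ n^2\}.
\]
It measures how closely the covariates concentrate on a sphere.

\begin{theorem}\label{thm:shell}
Suppose that $\sup_{\|\omega\|=1}\E(\omega\tran x)^4=O(1)$. The law of $x$ may change with $n$.
\begin{enumerate}
\item[(i)] $\htau$ is oracle equivalent if and only if $\kappa+\hat\Lambda_1+\hat\Lambda_0=o_\P(1)$.
\item[(ii)] It is oracle equivalent if $p+V_n=o(n)$. If $x$ and $-x$ have the same law, this condition is also necessary.
\item[(iii)] Suppose that $x$ and $-x$ have the same law, $n_1=n_0$, $\kappa=o_\P(1)$ and $\liminf V_n/n>0$. Then adding the single covariate $z_1$ makes the estimator oracle equivalent.
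\end{enumerate}
\end{theorem}

Log-concave laws satisfy the moment condition. The thin-shell theorem of Klartag and Lehec (2025) states that they also satisfy $\Var(\|x\|^2)\le Cp$ with a universal constant. Together with $\kappa\ge\min(p/n,1)$, this gives the following result.

\begin{corollary}
For log-concave covariates, $\htau$ is oracle equivalent if and only if $p=o(n)$.
\end{corollary}

By contrast, a multivariate $t$ law with more than four degrees of freedom has $V_n\asymp p^2$, and its exact range is $p=o(n^{1/2})$. The square-root barrier thus arises from variation in the size of the covariate vectors across units.

For independent coordinates, neither symmetry nor a fourth moment is needed.

\begin{theorem}\label{thm:kurtosis}
Let the entries of $X$ be independent copies of a fixed variable $\xi$ with mean zero, variance one and $\E|\xi|^\delta<\infty$ for some $\delta>2$.
\begin{enumerate}
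\item[(i)] $\htau$ is oracle equivalent if and only if $p\,\E\min(\xi^4,n^2)=o(n)$.
\item[(ii)] If $\E\xi^4<\infty$ and $p\le(1-\eta)\min(n_1,n_0)$ for a fixed $\eta>0$, then $\htau-\tau=O_\P\{(\cure/n)^{1/2}\}$ for arbitrary potential outcomes, which may depend on $X$.
\end{enumerate}
\end{theorem}

The failures in these theorems are not confined to degenerate outcomes. Suppose that $\kappa=o_\P(1)$, and that $V_n/n\to\infty$ in the symmetric case or $p\,\E\min(\xi^4,n^2)/n\to\infty$ in the independent case. The proofs then give outcomes that satisfy Assumption \ref{A4} and for which the coverage of the Wald interval tends to zero.

\subsection{Covariates with infinite variance}

For independent $t(\alpha)$ entries with $\alpha<2$, we have $\kappa\ge\max_ix_{i1}^2/\sum_ix_{i1}^2$. The numerator and denominator both have order $n^{2/\alpha}$, so Proposition \ref{prop:conditions} rules out validity for all outcomes. We therefore consider, in this subsection only, the model
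\begin{equation}\label{eq:linear}
Y_i(t)=a_t+x_i\tran\beta_t+\epsilon_i(t).
\end{equation}
The pairs $\{\epsilon_i(1),\epsilon_i(0)\}$ are independent draws from a fixed law with mean zero and finite positive variances, independent of $X$. Let $\hat\tau_\epsilon$ be the estimation error of the difference in means applied to the $\epsilon_i(t)$.

\begin{theorem}\label{thm:heavy}
Let $X$ have independent $t(\alpha)$ entries, let $p\to\infty$ with $p=o(n)$, and assume \eqref{eq:linear}. Given $X$ and the assignment, $\htau-\tau-\hat\tau_\epsilon$ has mean zero. Its conditional standard deviation has exact order $p^{1/\alpha}/n$ in probability if $\alpha<2$, and is $O_\P(p^{1/2}/n)$ if $\alpha\ge2$. Consequently:
\begin{enumerate}
\item[(i)] If $p=o\{n^{\min(\alpha,2)/2}\}$, then $\htau-\tau=\hat\tau_\epsilon+o_\P(n^{-1/2})$, and the Wald interval is asymptotically conservative.
\item[(ii)] If $\alpha<2$, $p/n^{\alpha/2}\to\infty$ and the errors are normal, then $n^{1/2}|\htau-\tau|\to\infty$ in probability, and the coverage of the Wald interval tends to zero.
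\end{enumerate}
\end{theorem}

\subsection{Comparison with existing results}\label{sec:comparison}

The closest result is Corollary 2 of Lei and Ding (2021). They identified the leading bias term, observed that equal leverage scores remove it, and showed that the residualized leverage vector maximizes it. Our necessity proofs build on that last observation. Their remainder requires $\kappa^2p\log p=o(1)$, which excludes $p\ge n^{2/3}$. Theorem \ref{thm:iff} accounts for the bias to all orders.

Other randomization-based results for larger $p$ concern modified estimators. Chiang, Matsushita and Otsu (2023) reach about $n^{3/4}$ by cross-fitting. Song (2025) reaches about $n^{(d+2)/(d+3)}$ with a Neumann correction of degree $d$. Chang, Middleton and Aronow (2024) and Lu, Yang and Wang (2025) allow $p=o(n)$, and the latter also $p\asymp n$, with debiased estimators. Wager et al.\ (2016) and Jiang et al.\ (2023) study OLS with $p\asymp n$, but under an exactly or approximately linear outcome model. For a correctly specified linear model, Huber (1973) characterized asymptotic normality by $\kappa\to0$. Theorem \ref{thm:iff} identifies what must be added for arbitrary outcomes.

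The middle term of Theorem \ref{thm:expansion} is the familiar leave-one-out correction (Wager et al., 2016; Wu and Gagnon-Bartsch, 2018; Chiang et al., 2023). Lemma \ref{lem:divergence} adapts the leave-two-out argument behind second-order Stein formulas (Bellec and Zhang, 2021) to sampling without replacement. The resolvent identities are standard in random matrix theory. Adding a covariate to remove a design bias goes back at least to Firth and Bennett (1998).

Three questions remain open here: an explicit necessary and sufficient condition for fixed covariates that violate Assumption \ref{A3}, the limit law in Theorem \ref{thm:kurtosis}(ii), and a version of Theorem \ref{thm:heavy} for nonlinear outcomes.

\section{Relation to Earlier Numerical Experiments}

The results account for three findings in the simulations of Lei and Ding (2021).

First, with $t(1)$ covariates their intervals undercovered once $p$ exceeded $n^{1/2}$. This is the threshold of Theorem \ref{thm:heavy} at $\alpha=1$.

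Second, with $t(2)$ covariates the bias was small for linear outcomes and large for adversarial ones. Theorem \ref{thm:heavy} covers linear outcomes for every $p=o(n)$. On the other hand, the largest squared entry of $X$ has order $np$, while the rest of its column has sum of squares $O_\P(n\log n)$. Hence $\kappa\to1$ when $p/\log n\to\infty$, and uniform validity fails.

Third, trimming the covariates restored coverage. Independent $t(\alpha)$ covariates clipped at fixed population quantiles are bounded. By Theorem \ref{thm:kurtosis}, the uncorrected estimator based on them is oracle equivalent for every $\alpha$ and every $p=o(n)$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.

Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92.

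Chiang, H. D., Matsushita, Y. and Otsu, T. (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.

Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.} 18.

Firth, D. and Bennett, K. E. (1998). Robust models in probability sampling. \emph{J. R. Statist. Soc. B} 60.

Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Adv. Appl. Math.} 40.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hung. Acad. Sci.} 5.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1.

Jiang, L., Li, L., Miao, K. and Zhang, Y. (2023). Adjustment with many regressors under covariate-adaptive randomizations. arXiv:2304.08184.

Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

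Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108; arXiv:1806.07585.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Statist.} 7.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. \emph{Ann. Statist.}; arXiv:2309.02073.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} 5 (1990).

Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

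Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.} 3.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proc. Nat. Acad. Sci.} 113.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Eval. Rev.} 42.

Xiao, H. and Zhou, W. (2010). Almost sure limit of the smallest eigenvalue of some sample correlation matrices. \emph{J. Theor. Probab.} 23.

Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Relat. Fields} 78.
\par}

\appendix
\bigskip
\begin{center}{\Large Supplementary Material I: Proofs for Fixed Covariates}\end{center}

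Fix an arm and write $S=\T_t$, $m=n_t$, $m'=n-m$, $e=e(t)$, $H=H_t$, $\phi=\phi_t$ and $\hat e=\hat e_t$. We may assume $m,m'\ge2$. Write $A+i$ and $A-i$ for adding and deleting a unit. Let $P=UU\tran$, where $U$ has orthonormal columns and rows $u_i\tran$. Then
\[
\sum_iu_iu_i\tran=I,\qquad \|u_i\|^2\le\kappa,\qquad \sum_iu_ie_i=0,
\]
and $\lambda(A)$ is the smallest eigenvalue of $G_A=\sum_{i\in A}u_iu_i\tran$.

\section{Technical Lemmas}

For vectors $a_i$ and a uniformly random set $A$ of fixed size, the variance formula for a sample total gives
\begin{equation}\label{eq:total}
\E\Big\|\sum_{i\in A}a_i-\frac{|A|}{n}\sum_{i=1}^na_i\Big\|^2\le\sum_{i=1}^n\|a_i\|^2 .
\end{equation}
Under Assumption \ref{A2}, it follows that
\begin{equation}\label{eq:fit}
\|He_S\|^2\le\lambda(S)^{-1}\Big\|\sum_{i\in S}u_ie_i\Big\|^2=O_\P(\kappa\|e\|^2).
\end{equation}

\begin{lemma}\label{lem:divergence}
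Let $\theta$ assign a vector to each set of units, and put
\[
W=\frac1m\sum_{i\in S}\sum_{j\notin S}(u_i-u_j)\tran\theta(S-i).
\]
If $A$ and $B$ are uniformly random sets of sizes $m-1$ and $m-2$, then
\[
\E W^2\le\frac{4n}{m}\E\|\theta(A)\|^2+4\,\E\sum_{k\notin B}\|\theta(B+k)-\theta(B)\|^2 .
\]
\end{lemma}

\begin{proof}
Given $S$, draw $(i,j)$ and $(k,l)$ independently and uniformly from $S\times S^c$. Put $F_{ij}=(u_i-u_j)\tran\theta(S-i)$, so that $\E W^2=m'^2\E(F_{ij}F_{kl})$.

The event $\{i=k\text{ or }j=l\}$ has probability at most $1/m+1/m'$. It is independent of $(S,i,j)$, and also of $(S,k,l)$. Given $S-i$, each of $i,j$ is uniform on $m'+1$ units, so $\E F_{ij}^2\le4\E\|\theta(A)\|^2/m'$. By the Cauchy--Schwarz inequality, this event contributes at most the first term of the bound.

Now condition on the complementary event, and let $B=S-i-k$. Given $B$, the tuple $(i,j,k,l)$ is uniform among tuples of distinct units outside $B$, and
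\[
F_{ij}F_{kl}=\{(u_i-u_j)\tran\theta(B+k)\}\{(u_k-u_l)\tran\theta(B+i)\}.
\]
Put $\Delta_k=\theta(B+k)-\theta(B)$. Replacing $\theta(B+k)$ by $\Delta_k$ subtracts a term that changes sign when $k$ and $l$ are exchanged. Replacing then $\theta(B+i)$ by $\Delta_i$ subtracts a term that changes sign when $i$ and $j$ are exchanged. Neither step changes the expectation. It is therefore at most $\E\{(u_i-u_j)\tran\Delta_k\}^2\le4\E\|\Delta_k\|^2/m'$. Since $k$ is uniform on $m'+2$ units, this gives the second term.
\end{proof}

\begin{lemma}\label{lem:predictable}
Under Assumptions \ref{A2} and \ref{A3}, $\|\phi-(z_t)_S\|=o_\P(1)$.
\end{lemma}

\begin{proof}
Let $A$ be a uniform $a$-subset of $N$ units, and let $A'$ result from exchanging a uniform member with a uniform nonmember. This walk has spectral gap $N/\{a(N-a)\}$ (Diaconis and Shahshahani, 1987). For any set function $f$,
\[
\Var f(A)\le\frac{a(N-a)}{2N}\E\{f(A)-f(A')\}^2\le\E\sum_{j\in A}\{f(A)-f(A-j)\}^2 .
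\]
For the second inequality, condition on $B=A\cap A'$. The conditional mean of $\{f(A)-f(A')\}^2$ is $2(N-a+1)/(N-a)$ times $\Var\{f(A)\mid B\}$, and this variance is at most $\E[\{f(A)-f(B)\}^2\mid B]$.

Condition on $i\in S$, and apply the inequality to the leverage of $i$ as a function of $S-i$. Deleting $j$ raises this leverage by $H_{ij}^2/(1-H_{jj})$, and by zero if $H_{jj}=1$. With $\bar h_i=\E(H_{ii}\mid i\in S)$, summing over $i$ gives
\[
\E\sum_{i\in S}(H_{ii}-\bar h_i)^2\le\iota_t .
\]
Moreover, $H_{ii}\le\kappa/\lambda(S)$ and $\bar h_i\le L\kappa+(n/m)\P\{\lambda(S)<1/L\}$ for every $L$. Thus both are uniformly below $1/2$ with probability tending to one. The map $h\mapsto1/(1-h)$ is Lipschitz on $[0,1/2]$, which completes the proof.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of the expansion}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
Put $b(A)=G_A^{-1}\sum_{i\in A}u_ie_i$, with $b(A)=0$ if $G_A$ is singular. For nonsingular $G_A$ and $k\notin A$,
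\begin{equation}\label{eq:update}
\|b(A)\|^2\le\|e\|^2/\lambda(A),\qquad b(A+k)-b(A)=G_{A+k}^{-1}u_k\{e_k-u_k\tran b(A)\}.
\end{equation}
Let $\mu_t$ be the mean of $Y(t)$, and put $D_t=n(\hat\mu_t-\mu_t)-(n/m)\sum_{i\in S}e_i$. Then $\htau-\tau-\taue=(D_1-D_0)/n$.

On $\G_L$ we have $n(\hat\mu_t-\mu_t)=\sum_{i=1}^nu_i\tran b(S)$. The regression has an intercept, so $\sum_{i\in S}e_i=\sum_{i\in S}u_i\tran b(S)$. Hence
\[
D_t=-\frac1m\sum_{i\in S}\sum_{j\notin S}(u_i-u_j)\tran b(S).
\]
The leave-one-out residual $e_i-u_i\tran b(S-i)$ equals $\phi_i\hat e_i$. By \eqref{eq:update}, $b(S)=b(S-i)+G_S^{-1}u_i\phi_i\hat e_i$. Substitute this, and use $H_{ii}\phi_i=\phi_i-1$ and $\one\tran\hat e=0$, to get
\begin{equation}\label{eq:decomposition}
D_t=-\frac{m'}{m}\phi\tran\hat e-W+\frac1m\Big(\sum_{j\notin S}u_j\Big)\tran G_S^{-1}\sum_{i\in S}u_i\phi_i\hat e_i ,
\end{equation}
where $W$ is as in Lemma \ref{lem:divergence} with $\theta=b$.

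On $\G_L$, $\phi_i=1+u_i\tran G_{S-i}^{-1}u_i\le L$. Also $\|\sum_{j\notin S}u_j\|\le n^{1/2}$. The last term of \eqref{eq:decomposition} is therefore at most $n^{1/2}m^{-1}L^{3/2}\|e\|\le CL^{3/2}\kappa^{1/2}\|e\|$ in absolute value.

To bound $W$, let $\chi(A)=\min[1,\{L\lambda(A)-1\}_+]$ and $\theta(A)=\chi(A)b(A)$. This change does not affect $W$ on $\G_L$. By \eqref{eq:total}, $\E\|\theta(A)\|^2\le L^2\kappa\|e\|^2$. Next,
\[
\theta(B+k)-\theta(B)=\chi(B)\{b(B+k)-b(B)\}+\{\chi(B+k)-\chi(B)\}b(B+k).
\]
The first part vanishes unless $\lambda(B)>1/L$. In that case, by \eqref{eq:update}, its squared norms sum over $k$ to at most
\[
L^2\kappa\|e-Ub(B)\|^2\le L^2(1+L)\kappa\|e\|^2 .
\]
For the second part, let $\omega$ be a unit eigenvector of $G_B$ for its smallest eigenvalue. Then $0\le\chi(B+k)-\chi(B)\le L(u_k\tran\omega)^2$. Whenever this difference is nonzero, $\|b(B+k)\|^2\le L\|e\|^2$. Since $\sum_k(u_k\tran\omega)^4\le\kappa$, the squared norms sum to at most $L^3\kappa\|e\|^2$.

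Lemma \ref{lem:divergence} now gives $\E(W^2;\G_L)\le CL^3\kappa\|e\|^2$. Combining the two arms completes the proof.
\end{proof}

\subsection{Proofs of necessity and sufficiency}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Theorem \ref{thm:expansion} and $|\phi\tran\hat e|\le\hat\Lambda_t\|e\|$ give
\begin{equation}\label{eq:dn}
d_n(X)\le\P(\G_L^c)+CL^{3/2}\kappa^{1/2}+C\sum_t\E\min(1,\hat\Lambda_t).
\end{equation}
Since $\lambda(S-i)\ge\lambda(S)-\kappa$, Assumption \ref{A2} gives $\lim_{L\to\infty}\limsup_n\P(\G_L^c)=0$. This proves the first claim, so (b) implies (a).

Put $v=(I-P)z_t$. Since $I-H$ annihilates the restriction to $S$ of the column space, Lemma \ref{lem:predictable} gives
\begin{equation}\label{eq:v}
\|(I-H)(\phi-v_S)\|=o_\P(1).
\end{equation}
Thus $\hat\Lambda_t\le\Lambda_t+o_\P(1)$, and (c) implies (b).

Finally, suppose that $\Lambda_t\ge c$ along a subsequence. Take $Y(t)=v$ and $Y(1-t)=0$, so that $e=v$. By \eqref{eq:v} and \eqref{eq:fit},
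\[
\phi\tran\hat e=\|(I-H)v_S\|^2+o_\P(\Lambda_t)=\|v_S\|^2+o_\P(\Lambda_t^2).
\]
The variable $\|v_S\|^2/\Lambda_t^2$ lies in $[0,1]$ and has mean $\pi_t$. It is thus at least $\pi_t/2$ with probability at least $\pi_t/2$. By Theorem \ref{thm:expansion}, $|D_t|/\|e\|$ does not tend to zero in probability, so (a) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
Mark the quantities for the enlarged regression by $+$. Take $U^+=(U,Z)$, where $Z$ has at most two columns. By \eqref{eq:total}, the blocks $U_S\tran Z_S$ and $Z_S\tran Z_S-\pi_tI$ have expected squared Frobenius norms at most $2\kappa^+$. Hence $\lambda^+(S)\ge\min\{\lambda(S),\pi_t\}-o_\P(1)$, and Assumption \ref{A2} holds for the enlarged regression.

The differences $H_{ii}^+-H_{ii}$ are nonnegative, uniformly $o_\P(1)$, and sum to at most two. Their squares therefore sum to $o_\P(1)$, so $\|\phi^+-\phi\|=o_\P(1)$. As $z_t$ is now a regressor, Lemma \ref{lem:predictable} gives $\hat\Lambda_t^+\le\|\phi^+-(z_t)_S\|=o_\P(1)$. Apply the first part of Theorem \ref{thm:iff}.

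The variance claim follows from $\sigma_n^2=\pi_1\pi_0n^{-1}\|(I-P)\{Y(1)/\pi_1+Y(0)/\pi_0\}\|^2$.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Proposition \ref{prop:conditions}]
(i) Suppose that $P_{ii}=\kappa\ge c$ along a subsequence. Let $Y(1)$ be the indicator of unit $i$, and let $Y(0)=0$. Then $\|e(1)\|\le1$. Given $i\in\T_0$, all observed outcomes vanish, and $D_1=(n/n_1)\sum_{j\in\T_1}P_{ij}-1$. Since $P\one=\one$, its conditional mean is $-(n\kappa-1)/(n-1)$. Its conditional second moment is bounded. By the Paley--Zygmund inequality, $D_1$ does not tend to zero in probability.

(ii) The matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2) gives $\P\{\lambda(S)\le\pi_t/2\}\le(p+1)e^{-\pi_t/(8\kappa)}$. This proves Assumption \ref{A2}. Outside this event, $|H_{ij}|\le2\kappa/\pi_t$ for all $i,j$, so the sum in Assumption \ref{A3} is at most $C\kappa^2(p+1)$. The sum is always at most $\sum_jH_{jj}^2\le p+1$, because $\sum_{i\ne j}H_{ij}^2=H_{jj}(1-H_{jj})$. Hence $\iota_t\le C\kappa^2(p+1)+(p+1)^2e^{-\pi_t/(8\kappa)}\to0$.
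\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
We have $n\taue=\sum_{i\in\T_1}\{e_i(1)/\pi_1+e_i(0)/\pi_0\}$. Under Assumption \ref{A4}, the central limit theorem of H\'ajek (1960) gives $n^{1/2}\taue/\sigma_n\rightsquigarrow N(0,1)$. Oracle equivalence transfers the limit to $\htau$. By \eqref{eq:total} and \eqref{eq:fit}, $\|\hat e_t\|^2=\pi_t\|e(t)\|^2+o_\P(n\cure)$. Therefore $\hat\sigma^2=\sigma_n^2+\|e(1)-e(0)\|^2/n+o_\P(\cure)$.
\end{proof}

\bigskip
\begin{center}{\Large Supplementary Material II: Proofs for Random Covariates}\end{center}

Probabilities now include the randomness of $X$. Given $S$, the rows in $S$ are independent copies of $x$. To apply a result for fixed covariates, we pass to subsequences along which its hypotheses hold almost surely. For $i=1,\ldots,n$, put
\[
y_i=m^{-1/2}(1,x_i\tran)\tran,\qquad \gamma=(p+1)/m,\qquad q_i=\|y_i\|^2-\gamma=(\|x_i\|^2-p)/m .
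\]
Let $\Gamma=\sum_{i\in S}y_iy_i\tran$ and $\Gamma_i=\Gamma-y_iy_i\tran$. Then $\phi_i=1+y_i\tran\Gamma_i^{-1}y_i$.

\section{Some Useful Results}

In this section, assume $\sup_{\|\omega\|=1}\E|\omega\tran x|^\delta=O(1)$ for some $\delta>2$. We use two known facts, valid when $p=o(n)$.
\begin{enumerate}
\item[(F1)] If $\max_i\|x_i\|^2=o_\P(n)$, then $\|n^{-1}\sum_{i=1}^nx_ix_i\tran-I\|=o_\P(1)$ (Tikhomirov, 2018, Theorem 1).
\item[(F2)] $\P\{\lambda_{\min}(\Gamma)<c\}\le Ce^{-cm}$, and likewise after deleting one or two rows (Koltchinskii and Mendelson, 2015, Theorem 3.1). Their small-ball hypothesis follows from the Paley--Zygmund inequality.
\end{enumerate}

For $p=o(n)$, define $R=(\Gamma+m^{-2}I)^{-1}$, and define $R_i$ and $R_{ij}$ by deleting the indicated rows. By (F2), their norms have bounded moments of every order. With $g_i=y_i\tran R_iy_i$, (F2) also gives $|\phi_i-1-g_i|\le Cm^{-2}\|y_i\|^2$ for all $i\in S$, with probability tending to one. Hence
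\begin{equation}\label{eq:ridge}
\|\phi-\one-g\|=o_\P(1).
\end{equation}

\begin{lemma}\label{lem:max}
$\kappa=o_\P(1)$ if and only if $\max_i\|x_i\|^2=o_\P(n)$. In that case $p=o(n)$, $\|\Gamma-I\|=o_\P(1)$ and $\lambda(S)=\pi_t+o_\P(1)$.
\end{lemma}

\begin{proof}
Let $x_k$ be the first row of largest norm, and let $\omega$ be its direction. For $j\ne k$, the same direction is obtained after deleting row $j$. By independence, $\E\sum_{j\ne k}(\omega\tran x_j)^2\le n$. Since $X\omega$ lies in the column space, $\kappa\ge\|x_k\|^2/\{\|x_k\|^2+O_\P(n)\}$. This proves one implication.

Conversely, let $\max_i\|x_i\|^2=o_\P(n)$. Since $\E\|x\|^\delta\le Cp^{\delta/2}$, the Paley--Zygmund inequality gives $\P(\|x\|^2\ge p/2)\ge c$. Thus $p=o(n)$. The sample means of the rows have squared norm $O_\P(p/n)$. Applying (F1) to the arm and to the full sample gives all remaining claims.
\end{proof}

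\begin{lemma}\label{lem:criterion}
Let $\kappa=o_\P(1)$. Define either $\tilde q_i=q_i$ for all $i$, or $\tilde q_i=q_i1(|q_i|\le1)$ for all $i$, and put $\rho^2=m\E\tilde q_1^2$. Suppose that in each arm, for a random scalar $a$ and a constant $s\to1$,
\begin{equation}\label{eq:approx}
\|\phi-a\one-sq_S\|=o_\P(1+\rho).
\end{equation}
\begin{enumerate}
\item[(a)] If $\rho\to0$ in both arms, then $\htau$ is oracle equivalent.
\item[(b)] It is not oracle equivalent if, along a subsequence,
\begin{equation}\label{eq:lower}
\rho\ge c,\qquad m\E\tilde q_1^4=o(\rho^2),\qquad m(\E\tilde q_1)^2+m\|\E\tilde q_1x_1\|^2=o(\rho^2).
\end{equation}
In this case $\|Pq\|+\max_i|q_i|=o_\P(\rho)$ and $\|q\|^2=\{1+o_\P(1)\}\rho^2/\pi_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:max}, $\max_i|q_i|=o_\P(1)$, so $\tilde q=q$ with probability tending to one. In case (a), $\hat\Lambda_t\le\|\phi-a\one\|=o_\P(1)$, and \eqref{eq:dn} applies.

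In case (b), Chebyshev's inequality gives $\|q_S\|^2=\{1+o_\P(1)\}\rho^2$ and the stated value of $\|q\|^2$. Moreover,
\[
\E\Big\|\sum_{i\in S}y_i\tilde q_i\Big\|^2\le\gamma\rho^2+m\E|\tilde q_1|^3+m(\E\tilde q_1)^2+m\|\E\tilde q_1x_1\|^2=o(\rho^2),
\]
where the third moment is bounded by the Cauchy--Schwarz inequality. Thus $\|Hq_S\|=o_\P(\rho)$. The same calculation over all units gives $\|Pq\|=o_\P(\rho)$.

Take $Y(t)=q$ and $Y(1-t)=0$. By \eqref{eq:approx},
\[
\phi\tran\hat e=\phi\tran(I-H)q_S=\{1+o_\P(1)\}\rho^2 .
\]
Since $\|e\|$ has order $\rho$, Theorem \ref{thm:expansion} shows that $|D_t|/\|e\|\ge c\rho$ with probability tending to one.
\end{proof}

These outcomes satisfy Assumption \ref{A4} in probability, because $\max_i|e_i|\le\max_i|q_i|+\|Pq\|$. Also $\hat\sigma^2\le C\cure$ and $\taue=O_\P\{(\cure/n)^{1/2}\}$. The coverage therefore tends to zero if $\rho\to\infty$.

\section{Proof of Theorem \ref{thm:shell}}

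By Markov's inequality, $p+V_n=o(n)$ implies $\max_i\|x_i\|^2=o_\P(n)$. By Proposition \ref{prop:conditions} and Lemma \ref{lem:max}, we may thus assume $\kappa=o_\P(1)$ and $p=o(n)$ in every part. In particular, $n\P(|q_1|>\varepsilon)\to0$ for all $\varepsilon>0$. The moment condition gives
\[
\E(\omega\tran y_i)^4\le C\|\omega\|^4/m^2,\qquad \E\|y_i\|^4\le C\gamma^2 .
\]

\paragraph{Part (i).}
Each summand in Assumption \ref{A3} is at most one. It is also at most $(y_i\tran\Gamma_j^{-1}y_j)^4$, since $H_{ij}/(1-H_{jj})=y_i\tran\Gamma_j^{-1}y_j$. The event $\lambda_{\min}(\Gamma_j)\ge c$ does not involve $y_j$. Integrating first over $y_j$ on this event, and using (F2) outside it, gives
\[
\E\iota_t\le C\gamma^2+Cm^2e^{-cm}\to0 .
\]
Assumptions \ref{A2} and \ref{A3} therefore hold in probability, and Theorem \ref{thm:iff} applies.

\paragraph{Approximating the leverage scores.}
Take $\tilde q_i=q_i1(|q_i|\le1)$. Then $\rho^2+o(1)=m\E\min(q_1^2,1)\asymp V_n/n$. Label the units so that $1\in S$. Put $s=1/(1-\gamma)$, so that $s=1+s\gamma$, and let $\Delta=\|\E R_1-sI\|$.

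For a unit vector $\omega$, the Sherman--Morrison formula gives $0\le\omega\tran(R_{1j}-R_1)\omega\le(\omega\tran R_{1j}y_j)^2$. The Efron--Stein inequality then yields $\Var(\omega\tran R_1\omega)\le C/m$. Since $y_1$ is independent of $R_1$,
\begin{equation}\label{eq:fluctuation}
\E(g_1-s\|y_1\|^2)^2\le C\gamma^2(m^{-1}+\Delta^2).
\end{equation}

To bound $\Delta$, take expectations in $(\Gamma+m^{-2}I)R=I$, using $y_i\tran R=y_i\tran R_i/(1+g_i)$. This gives
\[
I=s^{-1}\E R_1+m\E(\psi\,y_1y_1\tran R_1)+m^{-2}\E R,\qquad \psi=\frac1{1+g_1}-\frac1{1+s\gamma}.
\]
By H\"older's inequality with exponents $2,4,4$, the middle term has operator norm at most $C(\E\psi^2)^{1/2}$. Also
\[
|\psi|\le\min(|g_1-s\gamma|,1)\le\big|g_1-s\|y_1\|^2\big|+s\min(|q_1|,1).
\]
Together with \eqref{eq:fluctuation}, these bounds give $\Delta\le C\gamma\Delta+C(1+\rho)m^{-1/2}$. As $\gamma\to0$, we conclude that $\Delta\le C(1+\rho)m^{-1/2}$. Substituting in \eqref{eq:fluctuation}, summing over $S$ and using \eqref{eq:ridge}, we obtain
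\begin{equation}\label{eq:shellapprox}
\|\phi-s\one-sq_S\|=o_\P(1+\rho).
\end{equation}

\paragraph{Part (ii).}
If $V_n=o(n)$, apply Lemma \ref{lem:criterion}(a). Otherwise $\rho\ge c$ along a subsequence, and we check \eqref{eq:lower} under symmetry. For each $\varepsilon>0$, we have $m\E\tilde q_1^4\le\varepsilon^2\rho^2+o(1)$. Since $\E q_1=0$,
\[
m(\E\tilde q_1)^2\le m\,\E q_1^2\,\P(|q_1|>1)=o(1).
\]
Finally, $\E\tilde q_1x_1=0$ by symmetry. Lemma \ref{lem:criterion}(b) proves necessity.

\paragraph{Part (iii).}
The two arms have the same $m$, $q$ and $z_t$. Lemma \ref{lem:predictable} and \eqref{eq:shellapprox}, applied to both, give $\|z_1-s\one-sq\|=o_\P(\rho)$. By Lemma \ref{lem:criterion}(b), the vector $v=(I-P)z_1$ has norm of order $\rho$, and $\max_i|v_i|=o_\P(\rho)$. The enlarged regression has leverage scores $P_{ii}+v_i^2/\|v\|^2$, which vanish uniformly. Theorem \ref{thm:repair} applies. \qed

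\section{Proof of Theorem \ref{th%
m:kurtosis}}

\paragraph{Truncation.}
Rosenthal's inequality gives $\sup_{\|\omega\|=1}\E|\omega\tran x|^\delta=O(1)$. Each side of the equivalence in (i) implies
\[
p=o(n),\qquad np\,\P(|\xi|>\varepsilon n^{1/2})\to0\quad\text{for all }\varepsilon>0 .
\]
For oracle equivalence, this follows from Proposition \ref{prop:conditions} and Lemma \ref{lem:max}. For the moment condition, it follows from Markov's inequality.

Choose $\varepsilon_n\to0$, with $\varepsilon_n\ge n^{-1/4}$, for which the last limit still holds. Replace the law of the entries by that of $\xi$ given $|\xi|\le\varepsilon_nn^{1/2}$. This changes the law of $X$ by $o(1)$ in total variation. Standardizing the new entries does not change $P$. Call the standardized variable $\xi_n$, and let $K_n=\E\xi_n^4$. For large $n$, $|\xi_n|\le2\varepsilon_nn^{1/2}$ and $\E|\xi_n|^\delta\le C$. Moreover,
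\[
pK_n/n=\{1+o(1)\}\,p\,\E\min(\xi^4,n^2)/n+o(1).
\]
We must show that oracle equivalence holds if and only if $pK_n=o(n)$. Either property implies $\kappa=o_\P(1)$: the first by Proposition \ref{prop:conditions}, and the second by Chebyshev's inequality and Lemma \ref{lem:max}. We assume this, and take $\tilde q=q$, so that $\rho^2=p(K_n-1)/m$.

\paragraph{Part (i).}
For a fixed symmetric matrix $A$, independence of the entries gives
\begin{equation}\label{eq:quadratic}
\E(y_i\tran Ay_i)=\tr(A)/m,\qquad \Var(y_i\tran Ay_i)\le CK_n\,\tr(A^2)/m^2 .
\end{equation}
By Lemma \ref{lem:max} and the moment bounds on $R_i$, we have $\E\|R_i-I\|^2\to0$. Applying \eqref{eq:quadratic} conditionally with $A=R_i-I$ yields
\[
\E\sum_{i\in S}\{g_i-q_i-\tr(R_i)/m\}^2=o(pK_n/m)=o(1+\rho^2).
\]
Also $0\le\tr(R_i)-\tr(R)\le\|R_i\|$ by the Sherman--Morrison formula. With \eqref{eq:ridge}, this proves \eqref{eq:approx} for $s=1$ and $a=1+\tr(R)/m$. Sufficiency follows from Lemma \ref{lem:criterion}(a).

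For necessity, let $pK_n/n\ge c$ along a subsequence, so that $K_n\to\infty$. We have $K_n\le4\varepsilon_n^2n$ and $\E\xi_n^8\le16\varepsilon_n^4n^2K_n$. Therefore
\[
m\E q_1^4\le C(p\,\E\xi_n^8+p^2K_n^2)/m^3=o(\rho^2).
\]
Next, $\E q_1=0$ and $m\|\E q_1x_1\|^2=p(\E\xi_n^3)^2/m$. For every $M>0$,
\[
\E|\xi_n|^3\le M+\{K_n\,\E(\xi_n^2;|\xi_n|>M)\}^{1/2}.
\]
The variables $\xi_n^2$ are uniformly integrable, so $(\E\xi_n^3)^2=o(K_n)$. Thus \eqref{eq:lower} holds, and Lemma \ref{lem:criterion}(b) applies.

\paragraph{Part (ii).}
We use the original entries. With four moments and a limiting ratio of columns to rows below one, the extreme eigenvalues of the centered sample covariance matrix converge to finite positive limits (Yin, Bai and Krishnaiah, 1988; Xiao and Zhou, 2010). By appending independent columns, the resulting bounds hold whenever the ratio stays bounded away from one. They extend to the Gram matrix with an intercept, since the sample mean has norm $O_\P(1)$.

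Split $S$ into a fixed number, larger than $2/\eta$, of nearly equal blocks. Each $S-i$ contains the complement in $S$ of a block. Applying the eigenvalue bounds to these complements and to the full sample gives
\[
\max_{i\in S}\|\Gamma_i^{-1}\|=O_\P(1),\qquad \lim_{L\to\infty}\limsup_n\P(\G_L^c)=0 .
\]
By \eqref{eq:quadratic}, for every $L$,
\[
\sum_{i\in S}\E\big[\{\phi_i-1-\tr(\Gamma_i^{-1})/m\}^2;\ \|\Gamma_i^{-1}\|\le L\big]\le CL^2 .
\]
Since $|\tr(\Gamma_i^{-1})-\tr(\Gamma^{-1})|\le\|\Gamma_i^{-1}\|$, it follows that $\hat\Lambda_t=O_\P(1)$. Theorem \ref{thm:expansion}, with $\kappa\le1$, completes the proof. \qed

\section{Proof of Theorem \ref{thm:heavy}}

Let $b_n$ equal $n^{1/\alpha}$, $(n\log n)^{1/2}$ or $n^{1/2}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. By truncation, the sum of squares of $n$ independent $t(\alpha)$ variables is $O_\P(b_n^2)$.

\paragraph{Reduction to a quadratic form.}
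Let $X_S$ consist of the rows in $S$, with mean $\bar x_S$. Put
\[
Q=X_S\tran X_S,\qquad Q_c=Q-m\bar x_S\bar x_S\tran,\qquad r=\sum_{i\notin S}x_i .
\]
Under \eqref{eq:linear}, the OLS formula gives $n(\htau-\tau-\hat\tau_\epsilon)=v_1\tran\epsilon(1)_{\T_1}-v_0\tran\epsilon(0)_{\T_0}$, where
\[
v_t=(X_S-\one\bar x_S\tran)Q_c^{-1}(r-m'\bar x_S).
\]
The conditional mean is zero, and the conditional variance is $\sum_t\Var\{\epsilon_1(t)\}\|v_t\|^2$.

The law of $X_S$ is invariant under sign changes of its rows. Hence $w=m\bar x_S\tran Q^{-1}\bar x_S$ has mean $p/m$. Since $(1-w)Q\preceq Q_c\preceq Q$,
\begin{equation}\label{eq:weights}
\|v_t\|=\{1+o_\P(1)\}(r\tran Q^{-1}r)^{1/2}+O_\P(p^{1/2}).
\end{equation}

\paragraph{Upper bound.}
Let $\ell_j$ be the distance of column $j$ of $X_S$ from the span of the other columns, so that $(Q^{-1})_{jj}=\ell_j^{-2}$. Averaging over the signs of the entries outside $S$ turns $r\tran Q^{-1}r$ into $\sum_j\ell_j^{-2}\sum_{i\notin S}x_{ij}^2$.

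Let $M$ project onto the orthogonal complement of the other columns, and let $Z$ be an independent standard normal vector. With $\varphi$ the characteristic function of $t(\alpha)$,
\[
\E\exp\{-\ell_j^2/(2u^2)\}=\E\prod_{i\in S}\varphi\{(MZ)_i/u\},\qquad u>0.
\]
As $t(\alpha)$ is a normal scale mixture, $\varphi$ is positive and decreasing on $[0,\infty)$. Near zero, $1-\varphi(s)$ has order $|s|^\alpha$, $s^2\log(1/|s|)$ or $s^2$ in the three cases.

With probability at least $1-2e^{-cm}$, at least $0.3m$ entries of $Z$ exceed one in absolute value, and $\|Z-MZ\|^2\le m/20$. The latter holds because $I-M$ has rank $o(m)$. On this event, at least $m/10$ entries of $MZ$ exceed $1/2$ in absolute value. For $n^{1/4}\le u\le b_n$, it follows that
\[
\P(\ell_j\le u)\le C\exp\{-c(b_n/u)^{\min(\alpha,2)}\}+Ce^{-cn}.
\]
Thus $\P(\min_j\ell_j\le n^{1/4})\to0$. Integrating the tail bound also gives $\E(\ell_j^{-2};\ell_j>n^{1/4})\le Cb_n^{-2}$. The $\ell_j$ are independent of the rows outside $S$, so Markov's inequality gives
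\[
r\tran Q^{-1}r=O_\P(b_{np}^2/b_n^2).
\]
This is $O_\P(p^{2/\alpha})$ for $\alpha<2$, and $O_\P(p)$ for $\alpha\ge2$.

\paragraph{Lower bound for $\alpha<2$.}
Let $J$ maximize $|r_j|$. The Cauchy--Schwarz inequality gives $r\tran Q^{-1}r\ge r_J^2/Q_{JJ}$. Since $J$ is independent of $X_S$, we have $Q_{JJ}=O_\P(n^{2/\alpha})$. L\'evy's inequality for symmetric variables gives $\P(|r_j|>u)\ge\P(\max_{i\notin S}|x_{ij}|>u)/2$. By independence of the columns, for every $\varepsilon>0$,
\[
\limsup_n\P\{|r_J|\le\varepsilon(np)^{1/\alpha}\}\le\exp(-c\,\varepsilon^{-\alpha}).
\]
As $p^{1/2}=o(p^{1/\alpha})$, \eqref{eq:weights} shows that $\|v_t\|$ has exact order $p^{1/\alpha}$ in probability.

\paragraph{Consequences.}
The variable $n^{1/2}\hat\tau_\epsilon$ is a centered sum of independent terms. Along subsequences, it has a normal limit with variance at most $\sum_t\Var\{\epsilon_1(t)\}/\pi_t$. Since $\E\|H_t\epsilon(t)_{\T_t}\|^2=(p+1)\Var\{\epsilon_1(t)\}=o(n)$, the estimator $\hat\sigma^2$ equals this upper bound plus $o_\P(1)$. Part (i) follows from the upper bound on $\|v_t\|$. In part (ii), $n^{1/2}(\htau-\tau-\hat\tau_\epsilon)$ is conditionally normal, and its variance tends to infinity in probability, while $\hat\sigma^2$ stays bounded. \qed

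\end{document}
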